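# Local Limits: Optimal Calibration Guarantees for Conformal Thresholds Fixed in Advance under Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well local calibration can be guaranteed when a conformal threshold is computed from $n$ past scores and then held fixed over an operating window of $w$ steps. The guarantee must hold for every stationary score process, and $w/n\to c\in(0,\infty)$.

The answer depends on the number of convergence rates to which the forecaster adapts. Consider $r$ nested classes of ergodic processes with continuous marginals, defined by polynomial convergence rates of the empirical distribution. Require the forecaster to be consistent on all of them, and on each class to beat the rate of the next slower one. Then the best worst-case probability that the window reaches its target coverage $1-\alpha$ is, asymptotically, exactly $1/(1+rc)$. The optimal cost of rate adaptation is therefore a staircase function of $c$ with infinitely many steps.

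If the forecaster is consistent on every ergodic process with a continuous marginal, this probability tends to zero. Averaged requirements survive such universal consistency. The optimal worst-case mean local coverage error is asymptotically $(1-\alpha)(\sqrt{1+2c}-1)/(\sqrt{1+2c}+1)$. Nominal marginal coverage at lead $cn$ is attainable for large $n$ if $c<\alpha/(1-\alpha)$, and unattainable if $c>\alpha/(1-\alpha)$. One simple algorithm, with finite-sample guarantees and no mixing assumption, comes arbitrarily close to each of these limits.

## 1 Introduction

A forecast acquires its value when somebody commits to it. Generators schedule their output, grid operators buy reserves, and firms deploy a calibrated model until its next review. In each case the margin of a Prediction Interval (PI) is chosen at the start of an operating window, and its quality is known only at the end.

Conformal regression (Vovk et al., 2005) chooses this margin from past nonconformity scores. Its guarantee needs exchangeability, which time series rarely have. Adaptive Conformal Inference (ACI; Gibbs and Candès, 2021) replaces that assumption with feedback and controls the long-run error rate. Sanchela and Anand (2026) argue that a long-run rate is too weak for operational use. They formulate a Local Calibration Requirement (LCR) for each operating window. They measure how often it holds by the Local Prediction Interval Accuracy (LPIA), and how badly it fails by the Local Prediction Interval Coverage Error (LPICE).

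This leaves a basic question. What values of these metrics can any forecaster promise at the start of the window? For i.i.d. scores and $w\asymp n$, lowering the miscoverage level by a term of order $\sqrt{\log n/n}$ makes the LPIA tend to one. For arbitrary sequences, the past says nothing about the next window. We study stationarity, the usual time-series assumption between these extremes, with no bound on the strength of dependence.

Infinite PIs are always valid, so we also require *sharpness*: on a fixed process from a given class, the coverage of the chosen threshold must converge to $1-\alpha$. Our classes consist of ergodic processes with continuous marginals. With $w/n\to c\in(0,\infty)$ and one threshold per window, we make the following contributions.

1. We find the optimal asymptotic worst-case LPIA. It equals $1/(1+rc)$ for forecasters that separate $r$ polynomial convergence rates, in the sense of Section 3.2.

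2. We derive the cost of guaranteeing an LPIA of $1-\beta$. If $\beta/((1-\beta)c)$ is not an integer and has integer part $r$, the smallest possible loss of accuracy, uniformly over the polynomial rates, is a factor $n^{1/(2r+2)+o(1)}$.

3. We show that a forecaster that is sharp on all ergodic processes with continuous marginals has worst-case LPIA tending to zero. When $w\to\infty$ and $w=o(n)$, a version of ACI is sharp on all of them and achieves any LPIA below one.

4. For forecasters that are sharp in this universal sense, we find the optimal asymptotic worst-case LPICE. We do the same for every continuous nondecreasing penalty on local undercoverage, and for marginal coverage at a lead proportional to $n$.

Section 2 reviews earlier work and Section 3 defines the metrics. Section 4 states the limits, and Section 5 gives the algorithm that attains them. Section 6 evaluates the formulas in a planning example, and Section 7 discusses limitations. All proofs are in Appendix A.

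## 2 Related Work

### 2.1 Conformal Regression under Dependence

For i.i.d. data, Vovk (2012) controls coverage conditionally on the calibration set. Oliveira et al. (2024), Barber and Pananjady (2025) and Zhai et al. (2026) analyse split conformal prediction for dependent data. Their guarantees involve mixing coefficients, switch coefficients or other measures of dependence. Our coverage bounds involve no such quantity, and our converses apply to all threshold rules.

### 2.2 Online and Multi-step Conformal Forecasting

Gibbs and Candès (2024) and Bhatnagar et al. (2023) control regret on local intervals. Fang (2026) controls rolling miscoverage by abstaining when necessary. Gui et al. (2026) and Liu (2026) determine the efficiency cost of cumulative coverage constraints. These methods revise the threshold as outcomes arrive.

Hallberg Szabadváry (2024) and El Halabi and Brandt (2026) give time-averaged guarantees for multi-step or delayed ACI. He and Yang (2026) study conditional coverage for growing horizons. To our knowledge, the optimal guarantee under stationarity alone has not been determined for a window or lead comparable to the record length.

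### 2.3 Limits of Prediction and Adaptation

Several of our ideas have antecedents. The fraction $n/(n+w)$ is the survival probability in Gott's (1993) Copernican argument, and the case $r=1$ of our Lemma 2 is its familiar stationary form. Bailey (1976) and Ryabko (1988) prove impossibility results for universal prediction of ergodic processes. Combining Rokhlin towers with Baire category is classical (del Junco and Rosenblatt, 1979).

The conflict between validity and rate adaptation recalls Low (1997). An adversary that climbs through scales appears in the lower bounds of Srinivas (2025), where the scales are interval volumes. Empirical measures of drift are used by Kuznetsov and Mohri (2015) and Liang et al. (2026). Drucker (2013) and Qiao and Valiant (2019) predict window averages of arbitrary sequences, but their forecaster chooses the window.

## 3 Calibration over an Operating Window: Definitions and Metrics

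Let $(S_t)_{t\in\mathbb Z}$ be a strictly stationary sequence of real nonconformity scores. The absolute residuals of a fixed model applied to a stationary series are one example. Fix $\alpha\in(0,1)$.

A *forecaster* is a sequence of measurable rules
$$q_n=q_n(S_1,\dots,S_n,\xi)\in[-\infty,\infty],$$
where $\xi$ is an independent random seed. We call $S_1,\dots,S_n$ the *record*. The PI at a later time $t$ covers when $S_t\le q_n$. The window length $w=w_n$ is known, and all limits are taken as $n\to\infty$.

### 3.1 Evaluation Metrics for Coverage

The local miscoverage is
$$\mathrm{err}_n=\frac1w\sum_{i=1}^{w}\mathbb I\{S_{n+i}>q_n\}.$$
The LCR holds in the window if $\mathrm{err}_n\le\alpha$. We use worst-case population versions of the metrics of Sanchela and Anand (2026). Each infimum and supremum below ranges over all stationary processes.

**(a) Local accuracy.** $\mathrm{LPIA}^*_n=\inf P(\mathrm{err}_n\le\alpha)$.

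**(b) Local error.** A *penalty* is a continuous nondecreasing function $\varphi:[0,1]\to[0,\infty)$ that vanishes on $[0,\alpha]$. Its risk is $\mathcal R^*_n(\varphi)=\sup E\,\varphi(\mathrm{err}_n)$. The LPICE corresponds to $\varphi(x)=(x-\alpha)_+$.

**(c) Marginal coverage at lead $h$.** The PI coverage probability is $\mathrm{PICP}^*_n(h)=\inf P(S_{n+h}\le q_n)$. The Global Calibration Requirement (GCR) asks that it be at least $1-\alpha$.

### 3.2 Levels of Sharpness

Write $\bar F(x)=P(S_1>x)$, and let $\bar F_{1:k}$ be the empirical survival function of $S_1,\dots,S_k$. Let $\|\cdot\|$ denote the supremum norm. The *calibration gap* is
$$G_n=|\bar F(q_n)-\alpha|.$$
For i.i.d. scores, it is the error in coverage conditional on the record and the seed.

Let $\mathcal S_0$ be the class of stationary ergodic processes with continuous $\bar F$. On this class $\|\bar F_{1:k}-\bar F\|\to0$ almost surely, by the ergodic Glivenko–Cantelli theorem. For $0<a\le1/2$, let $\mathcal S_a\subset\mathcal S_0$ consist of the processes with
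$$\|\bar F_{1:k}-\bar F\|=O_P(k^{-a}).$$
Continuous i.i.d. scores belong to $\mathcal S_{1/2}$. Smaller exponents arise under long memory (Dehling and Taqqu, 1989).

**(a) Sharpness.** A forecaster is *sharp* on a process if $G_n\to0$ in probability. It is *universally sharp* if it is sharp on every process in $\mathcal S_0$.

**(b) Separation of rates.** Let $1/2\ge a_1>\dots>a_r>a_{r+1}=0$. A forecaster *separates* $a_1,\dots,a_r$ if, for each $j\le r$,
$$G_n=o_P(n^{-a_{j+1}})\quad\text{on every process in }\mathcal S_{a_j}.$$

For $r=1$, separation is just sharpness on $\mathcal S_{a_1}$. For larger $r$, it asks that the accuracy on each class beat the natural rate of the next slower class. These conditions concern one fixed process at a time. No uniformity over a class is required.

## 4 Forecasting Frameworks: The Limits of the Calibration Requirements

### 4.1 Each separated rate costs one operating window

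**Theorem 1.** *Let $w/n\to c\in(0,\infty)$ and $1/2\ge a_1>\dots>a_r>0$.*

*(a) Every forecaster that separates $a_1,\dots,a_r$ satisfies*
$$\limsup_n\ \mathrm{LPIA}_n^*\le\frac1{1+rc}.$$

*(b) For every $\varepsilon>0$, there is a deterministic forecaster that separates $a_1,\dots,a_r$ and satisfies*
$$\liminf_n\ \mathrm{LPIA}_n^*\ge\frac1{1+rc}-\varepsilon .$$
*It has $G_n=O_P(n^{-a_j}\log n)$ on every process in $\mathcal S_{a_j}$.*

**Interpretation of Theorem 1.** An upward shift that exceeds the forecaster's margin spoils the roughly $w$ windows that straddle it. The forecaster then observes the shift. If the shift is small, the record resembles one from a slower class, on which the forecaster has also promised accuracy. Its new margin is therefore still small, and a larger shift spoils another $w$ windows. This can happen $r$ times. After that, $n$ steps must pass before the record is free of shifts. About $rw$ of every $n+rw$ windows fail.

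We can also fix the required LPIA and ask how much accuracy it costs.

**Corollary 1.** *Let $w/n\to c\in(0,\infty)$ and $\beta\in(0,1)$. Suppose that $\beta/((1-\beta)c)$ is not an integer, and put*
$$r=\Big\lfloor\frac{\beta}{(1-\beta)c}\Big\rfloor,\qquad \kappa^*=\frac1{2(r+1)}.$$
*There is a forecaster with $\mathrm{LPIA}^*_n\ge1-\beta$ for all large $n$ and*
$$G_n=O_P(n^{\kappa^*-a}\log n)\quad\text{on }\mathcal S_a,\ \text{for every }a\in(0,1/2].$$
*If $\kappa<\kappa^*$, no forecaster with this LPIA guarantee has $G_n=O_P(n^{\kappa-a})$ on $\mathcal S_a$ for every $a\in(0,1/2]$.*

The ordinary empirical quantile has gap $O_P(n^{-a})$ on every $\mathcal S_a$. Thus $n^{\kappa^*}$ is the price of the guarantee. Its exponent takes the values $1/2,1/4,1/6,\dots$ as the window shrinks relative to the record.

### 4.2 Universally sharp forecasters meet the LCR only for short windows

**Theorem 2.** *Let $w\to\infty$.*

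*(a) If $\liminf w/n>0$, every universally sharp forecaster has $\mathrm{LPIA}_n^*\to0$.*

*(b) If $w/n\to0$, then for every $\beta\in(0,1)$ some universally sharp forecaster has $\mathrm{LPIA}_n^*\ge1-\beta$ for all large $n$.*

The forecaster in (b) is ACI in its threshold form (Angelopoulos et al., 2023), updated once per past window and started at a random time. The random start is the usual online-to-batch device (see Cesa-Bianchi et al., 2004).

Theorems 1(a) and 2(a) both follow from the next lemma, which allows equal exponents.

**Lemma 1.** *Let $\liminf w/n\ge c$ with $c\in(0,\infty)$. Let $r\ge1$ and $1/2\ge a_1\ge\dots\ge a_r\ge a_{r+1}=0$, with $a_2<1/2$. Suppose that, for each $j\le r$, a forecaster has $G_n=o_P(w^{-a_{j+1}})$ on every process in $\mathcal S_{a_j}$. Then $\limsup_n\mathrm{LPIA}^*_n\le1/(1+rc)$.*

The unfavourable processes in the proof depend on $n$. They take values in $[0,1]$ and have marginal densities between $1/2$ and $3/2$. They are stationary functions of i.i.d. sequences, so the obstruction needs neither heavy tails nor periodicity.

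### 4.3 The LPICE is compatible with universal sharpness

For a penalty $\varphi$ and $c>0$, define
$$V_\varphi(c)=\max_{0\le u\le1}\ \frac{c}{1+cu}\int_0^u\varphi\big(1-(1-\alpha)x\big)\,dx .$$

**Theorem 3.** *Let $w/n\to c\in(0,\infty)$, and let $\varphi$ be a penalty.*

*(a) Every forecaster that is sharp on all i.i.d. processes in $\mathcal S_0$ has $\liminf_n\mathcal R_n^*(\varphi)\ge V_\varphi(c)$.*

*(b) For every $\varepsilon>0$, some universally sharp forecaster has $\limsup_n\mathcal R_n^*(\varphi)\le V_\varphi(c)+\varepsilon$ and $G_n=O_P(n^{-a})$ on every $\mathcal S_a$.*

*For the LPICE,*
$$V_\varphi(c)=(1-\alpha)\,\frac{\sqrt{1+2c}-1}{\sqrt{1+2c}+1}.\tag{1}$$

**Interpretation of Theorem 3.** The LPIA charges a small shortfall as heavily as a large one, so each of the $r$ shifts above counts in full. A continuous penalty barely notices the small shifts. It therefore permits adaptation to all rates at once.

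### 4.4 The GCR has a critical lead

**Theorem 4.** *Let $h/n\to c\in(0,\infty)$.*

*(a) Every forecaster that is sharp on all i.i.d. processes in $\mathcal S_0$ satisfies*
$$\limsup_n\mathrm{PICP}_n^*(h)\le\min\Big\{1-\alpha,\ \frac1{1+c}\Big\}.$$

*(b) For every $\varepsilon>0$, some universally sharp forecaster satisfies*
$$\mathrm{PICP}_n^*(h)\ge\min\Big\{1-\alpha,\ \frac1{1+c}-\varepsilon\Big\}$$
*for all large $n$, and has $G_n=O_P(n^{-a})$ on every $\mathcal S_a$.*

*(c) For any finite $n,h$ and any forecaster, let $\pi$ be the supremum of $P(q_n=+\infty)$ over i.i.d. scores that are uniform on a unit interval. Then*
$$1-\mathrm{PICP}_n^*(h)\ge\frac{(1-\pi)\,h}{n+h-1}.$$

The GCR is thus compatible with sharpness when $c<\alpha/(1-\alpha)$ and incompatible with it when $c>\alpha/(1-\alpha)$. At 90% coverage, the critical lead is one ninth of the record. By (c), no finite widening of the PIs extends it.

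## 5 Guarded Conformal Inference (GCI) for Operating Windows

### 5.1 The GCI Algorithm

GCI lowers the miscoverage level by an amount that depends on the drift visible in the record. Given an origin $n_0\le n$ and a block length $m$, let block $i\in\mathbb Z$ consist of the times $n_0+(i-1)m+1,\dots,n_0+im$. Let $\bar F_i$ be its empirical survival function, and put
$$d_i=\|\bar F_i-\bar F_{i-1}\|,\qquad Q_i(u)=\inf\{x\in\mathbb R:\bar F_i(x)\le u\}.$$
In particular, $Q_i(u)=+\infty$ for $u<0$.

> **Algorithm 1: GCI**
>
> **Data:** origin $n_0$, block length $m$, integer $L\ge1$ with $(L+1)m\le n_0$, and margin function $\psi:[0,1]\to[0,\infty]$.
>
> 1. Compute $\bar F_{-L},\dots,\bar F_0$.
> 2. Set $D=\max(d_{1-L},\dots,d_0)$.
> 3. Return $q=Q_0(\alpha-\psi(D))$.

For an operating window, we take an integer $H$ with $2w/n\le H\le w$ and set
$$n_0=n,\qquad m=\lfloor w/H\rfloor,\qquad L=\lfloor n/m\rfloor-1.\tag{2}$$
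For a lead $h$, we take an integer $1\le m\le n/5$, draw $J$ uniformly from $\{1,\dots,m\}$, and set
$$H=\Big\lceil\frac{h-1}m\Big\rceil+1,\qquad n_0=n+h-(H-1)m-J,\qquad L=\Big\lfloor\frac{n+h}m\Big\rfloor-H-1.\tag{3}$$

We use two margins. The *linear margin* is $\psi(D)=H^2D$. The *stepped margin* has tolerances $0<\epsilon_1<\dots<\epsilon_r$. It equals $H\epsilon_j+H/w$, where $j$ is the smallest index with $D\le\epsilon_j$, and it equals $\infty$ if $D>\epsilon_r$.

### 5.2 Analysis of the GCI Algorithm

With the stepped margin, a window can fail only if its drift exceeds a tolerance that the whole record respected. Stationarity limits how often this happens.

**Lemma 2.** *For every stationary sequence $(b_i)$ with values in $\{0,\dots,r\}$ and all positive integers $L,H$,*
$$P\Big(\max_{0<i\le H}b_i>\max_{-L<i\le0}b_i\Big)\le\frac{rH}{L+rH}.$$

**Proposition 1.** *For every stationary process, GCI has the following finite-sample properties.*

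*(a) With (2) and the stepped margin,*
$$P(\mathrm{err}_n>\alpha)\le\frac{rw}{n+rw-2w/H}.$$

*(b) With (2) and the linear margin, every penalty $\varphi$ with modulus of continuity $\operatorname{osc}_\varphi$ satisfies*
$$E\,\varphi(\mathrm{err}_n)\le V_\varphi(H/L)+\operatorname{osc}_\varphi(2/H+H/w).$$

*(c) With (3) and the linear margin,*
$$P(S_{n+h}>q)\le\max\Big\{\alpha,\ \frac{h+3m}{n+h-2m}\Big\}.$$

*(d) If $\bar F$ is continuous, then $G_n\le\psi(D)+\|\bar F_0-\bar F\|$ for any margin.*

## 6 Case Study: Implications for Energy Scheduling

Suppose an operator calibrates 90% PIs on one year of residuals and fixes the margin for the coming week, month, quarter or year. The table gives the limiting values from Section 4. These are evaluations of asymptotic formulas, not experimental results.

| Window | $c$ | LPIA, $r=1$ | LPIA, $r=2$ | LPICE | PICP at the last lead | $\kappa^*$ for $\beta=0.1$ |
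|---|---|---|---|---|---|---|
| Week | 1/52 | 0.981 | 0.963 | 0.008 | 0.90 | 1/12 |
| Month | 1/12 | 0.923 | 0.857 | 0.035 | 0.90 | 1/4 |
| Quarter | 1/4 | 0.800 | 0.667 | 0.091 | 0.80 | 1/2 |
| Year | 1 | 0.500 | 0.333 | 0.241 | 0.50 | 1/2 |

The last row also describes a calibration set and a test set of equal size. Under stationarity alone, a threshold that is sharp on $\mathcal S_{1/2}$ cannot promise nominal test-set coverage with limiting probability above one half.

## 7 Limitations and Future Work

We consider a fixed score and one threshold per window. Feedback inside the window changes the problem, and our converses do not apply to it. The limits are worst cases over stationary processes, and a known bound on dependence can improve them.

Proposition 1 holds in finite samples, but its optimality is asymptotic. The margins of GCI are large, and it will often return infinite PIs on short records. We report no experiments, and a version with practical constants remains to be developed.

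Three questions are left open: attainment at the jump points of Corollary 1, attainment at the critical lead itself, and the precise cost of adaptation when $w/n\to0$ slowly.

## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Lemma 1

The hypothesis concerns fixed processes, whereas the unfavourable process must vary with $n$. We bridge this difference by applying Baire's theorem in $r$ nested spaces.

**Step 1: a family of processes.** Let $\tau$ be the shift on $\Omega=[0,1]^{\mathbb Z}$ with product Lebesgue measure. Draw $\omega$ from this measure, and independently draw i.i.d. uniform variables $(U_t)$ on $[0,1]$.

For $|v|\le1/2$, let $\Gamma(\cdot,v)$ be the quantile function of the density $1+v(2x-1)$ on $[0,1]$. The corresponding survival function is
$$1-x+v\,x(1-x).\tag{4}$$
For $f\in L^\infty(\Omega)$ with $\|f\|_\infty\le1/2$, define
$$S^f_t=\Gamma\big(U_t,f(\tau^t\omega)\big),$$
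and write $P_f$ for probabilities under this process. It is a stationary function of an i.i.d. sequence, so it is ergodic. Given $\omega$, its coordinates are independent. The records under $f$ and $f'$ are therefore within $n\|f-f'\|_\infty$ in total variation.

For $0\le a\le1/2$, define
$$\|f\|_{(a)}=\sup_{k\ge1}\ k^{a-1}\Big\|\sum_{t=1}^kf\circ\tau^t\Big\|_\infty .$$
These norms increase with $a$, and $\|f\|_{(0)}=\|f\|_\infty$. The functions of finite norm form a Banach space. Indeed, a Cauchy sequence converges in $L^\infty$, and one may pass to the limit separately for each $k$.

This space contains the coboundaries $B=\{u-u\circ\tau:u\in L^\infty\}$, whose sums telescope. Let $Y_a$ be the closure of $B$ in it. For $a'\ge a$, the space $Y_{a'}$ embeds continuously in $Y_a$, with dense image.

If $f\in Y_a$ and $\|f\|_\infty\le1/2$, then $S^f\in\mathcal S_a$. To see this, note that $f$ has mean zero, so (4) makes the marginal uniform. For $a>0$ we also have
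$$E\|\bar F_{1:k}-\bar F\|\le4k^{-1/2}+\tfrac14\|f\|_{(a)}k^{-a}.$$
The second term bounds $\|E[\bar F_{1:k}\mid\omega]-\bar F\|$, by (4). For the first term, condition on $\omega$, symmetrise, and sort the scores. The expected deviation from the conditional mean is then at most $2/k$ times the expected maximum absolute value of a $k$-step simple random walk. By Doob's inequality this is at most $4k^{-1/2}$.

**Step 2: nested balls of uniform accuracy.** Fix $\eta\in(0,1/2)$, and put
$$\ell=\lceil\eta w\rceil,\qquad N=n+rw+\ell.$$
Then $N\asymp w$. We shall choose constants $0<\rho_1\le\dots\le\rho_{r+1}=1/4$, independent of $n$, from the largest index down. They determine, for $1\le j\le r$,
$$\delta_{j+1}=\frac{\eta\rho_{j+1}}{r(2N)^{a_{j+1}}},\qquad t_j=\frac{\eta\,\alpha(1-\alpha)}4\,\delta_{j+1},\qquad x_j=1-\alpha+t_j .$$
Set $\delta_1=0$. Then $\delta_1\le\dots\le\delta_{r+1}\le1/4$, $t_j\le\alpha/2$, and $t_j\asymp w^{-a_{j+1}}$.

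Let $O_{r+1}$ be the open ball of radius $1/4$ about $0$ in $Y_0$. Suppose that $\rho_{j+1}$ and an open ball $O_{j+1}$ of $Y_{a_{j+1}}$, contained in $O_{r+1}$, have been chosen. The set $W=O_{j+1}\cap Y_{a_j}$ is nonempty and open in $Y_{a_j}$.

For every $f\in W$, the event $q_n>x_j$ implies $G_n\ge t_j$. The hypothesis therefore gives $P_f(q_n>x_j)\to0$. For fixed $n$, this probability is continuous in $f$ by Step 1. Hence the sets
$$\{f\in W:P_f(q_n>x_j)\le\eta/r\text{ for all }n\ge k\},\qquad k=1,2,\dots,$$
are relatively closed and cover $W$. By Baire's theorem, one of them contains an open ball of $Y_{a_j}$. Shrink this ball so that its radius is $2\rho_j$ with $\rho_j\le\rho_{j+1}$. Let $O_j$ be the concentric open ball of radius $\rho_j$.

Finally, choose $f^*\in O_1\cap B$. It lies in every $O_j$. Thus, for all large $n$ and every $j\le r$,
$$P_{f^*+g}(q_n>x_j)\le\eta/r\qquad\text{for all }g\in B\text{ with }\|g\|_{(a_j)}\le\rho_j.\tag{5}$$

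**Step 3: a rising perturbation.** Rokhlin's lemma (see Halmos, 1956) applies to every aperiodic invertible measure-preserving map of a standard probability space. It gives a set $E_1$ such that the *levels* $E_p=\tau^{p-1}E_1$, $1\le p\le N$, are disjoint and have total measure at least $1-\eta$.

Divide the levels into consecutive stages. Stage 1 has $n+w$ levels, stages $2,\dots,r$ have $w$ levels each, and stage $r+1$ has $\ell$ levels. Let $g$ equal $\delta_j$ on stage $j$ and $0$ outside the tower. The unfavourable process is $S^{f^*+g}$. It is well defined because $\|f^*+g\|_\infty\le1/2$.

For $j\le r$, define a comparison function $g_j$ as follows:

- it agrees with $g$ on stages $1,\dots,j$;
- it vanishes on stages $j+1,\dots,r$ and outside the tower;
- on stage $r+1$, it takes the constant value that makes its $N$ level values sum to zero.

Then $\|g_j\|_\infty\le r\delta_j/\eta$. Let $u$ on $E_p$ be minus the sum of the values of $g_j$ on the levels below $p$, and let $u=0$ outside the tower. Then $g_j=u-u\circ\tau$ and $\|u\|_\infty\le N\|g_j\|_\infty$. Hence $g_j\in B$, and
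$$\|g_j\|_{(a_j)}\le\sup_k k^{a_j-1}\min(k,2N)\,\|g_j\|_\infty\le(2N)^{a_j}\,\frac{r\delta_j}{\eta}\le\rho_j .$$

**Step 4: failure of the LCR.** For $j\le r$, let $A_j$ be the event that $\tau^n\omega\in E_p$ for some $p$ with
$$n+(j-1)w+\ell\le p\le n+jw.$$
These events are disjoint, and each has probability at least $(1-\eta)^2w/N$.

On $A_j$, the record lies in stages $1,\dots,j$. With common $\omega$, $(U_t)$ and $\xi$, the functions $f^*+g$ and $f^*+g_j$ therefore produce the same record and the same threshold. By (5),
$$P_{f^*+g}\big(A_j\cap\{q_n>x_j\}\big)\le\eta/r .\tag{6}$$

On $A_j$, the operating window contains the first $\ell$ levels of stage $j+1$. Since $g\ge0$ and $f^*$ is a fixed coboundary, the average of $f^*+g$ over the window is at least $\eta\delta_{j+1}-O(1/w)$. Also, $x_j(1-x_j)\ge\alpha(1-\alpha)/2$. By (4), the fraction of window scores above $x_j$ has conditional mean, given $\omega$, at least
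$$\alpha-t_j+\tfrac12\eta\,\alpha(1-\alpha)\delta_{j+1}-O(1/w)=\alpha+t_j-O(1/w).$$
Its conditional variance is at most $1/w$, and $wt_j^2\to\infty$ because $a_{j+1}<1/2$. By Chebyshev's inequality, this fraction exceeds $\alpha$ with conditional probability $1-o(1)$, uniformly on $A_j$.

If the fraction exceeds $\alpha$ and $q_n\le x_j$, then $\mathrm{err}_n>\alpha$. Using (6) and summing over $j$,
$$\liminf_n\,(1-\mathrm{LPIA}^*_n)\ge\frac{r(1-\eta)^2}{1/c+r+\eta}-\eta .$$
Letting $\eta\downarrow0$ gives the lower bound $rc/(1+rc)$. ∎

### A.2 Proof of Lemma 2

Fix a realisation and put $M_t=\max_{t-L<i\le t}b_i$. Call $t$ *bad* if $b_s>M_t$ for some $s\in(t,t+H]$. At a bad index, $M_t\in\{0,\dots,r-1\}$.

Let $t_1$ be the first positive bad index. Given $t_k$, choose $s_k\in(t_k,t_k+H]$ with $b_{s_k}>M_{t_k}$, and let $t_{k+1}$ be the first bad index that is at least $s_k$. Stop if there is none. The intervals $[t_k,s_k)$ have length at most $H$ and contain all positive bad indices.

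If $t_{k+1}-s_k<L$, then $M_{t_{k+1}}\ge b_{s_k}>M_{t_k}$. This cannot happen for $r$ consecutive values of $k$. Each stretch $[t_k,t_{k+r})$ therefore contains at most $rH$ bad indices and at least $L$ others.

Cover the bad indices of $[1,T]$ by disjoint stretches of this kind inside $[1,T]$ and at most $r$ further intervals $[t_k,s_k)$. Their number is then at most
$$\frac{rH}{L+rH}\,T+rH .$$
Take expectations, use stationarity, divide by $T$, and let $T\to\infty$. ∎

### A.3 Proof of Proposition 1

The sequence of blocks is stationary. Let $q^{(i)}$ be the output of GCI when block $i$ plays the role of block $0$, and let $D_i=\max(d_{i-L+1},\dots,d_i)$. If $q^{(i)}$ is finite, the triangle inequality gives
$$\bar F_{i+k}(q^{(i)})\le\alpha-\psi(D_i)+d_{i+1}+\dots+d_{i+k}\qquad(k\ge1).\tag{7}$$

**Part (a).** Put $b_i=\#\{j:\epsilon_j<d_i\}$, and suppose that the event in Lemma 2 does not occur. If $q=\infty$, there is no miss. Otherwise, let $j$ be the smallest index with $D\le\epsilon_j$. Then $d_1,\dots,d_H\le\epsilon_j$.

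By (7), each of blocks $1,\dots,H$ has miss fraction at most $\alpha-H/w$, and this number is nonnegative. The window consists of these blocks and fewer than $H$ further points. It therefore has at most $w(\alpha-H/w)+H=\alpha w$ misses. Lemma 2 and the bound $L\ge nH/w-2$ prove (a).

**Segments.** For parts (b) and (c), fix a realisation and consider blocks $1,\dots,T$. Cut between blocks $i-1$ and $i$ whenever $d_i>\alpha/H^2$, and call the resulting pieces *segments*. We sum the losses over the origins $i=L+1,\dots,T$.

If such an origin is among the first $L$ blocks of its segment, then $H^2D_i>\alpha$. Its threshold is infinite and its loss is zero. At the remaining origins the threshold is finite.

Suppose that every segment of length $\ell$ contributes at most $\theta\ell$. Stationarity then gives $(T-L)E[\text{loss}]\le\theta T$, and so $E[\text{loss}]\le\theta$. It remains to bound the contribution of one segment with $\ell>L$.

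**Part (b).** Put $\phi(x)=\varphi(1-(1-\alpha)\min(x,1))$, which vanishes for $x\ge1$. Consider an origin with a finite threshold that is followed by exactly $k$ blocks of its segment. Let $k'=\min(k,H)$.

By (7), the first $k'$ future blocks have miss fraction at most $\alpha+1/H$. Since $k'm/w\ge k'/H-H/w$, the local miscoverage is at most
$$1-(1-\alpha)k'/H+1/H+H/w .$$
Write $\zeta=\operatorname{osc}_\varphi(2/H+H/w)$. The penalty at this origin is then at most
$$H\int_{k/H}^{(k+1)/H}\phi(x)\,dx+\zeta.$$
Sum over $k=0,\dots,\ell-L-1$, and put $u=(\ell-L)/H$. The contribution of the segment, divided by $\ell=L+uH$, is at most
$$\frac{H}{L+uH}\int_0^u\phi(x)\,dx+\zeta\le V_\varphi(H/L)+\zeta .$$
For $u>1$, the last inequality uses that $\phi$ vanishes beyond $1$.

**Part (c).** The choices (3) satisfy $(L+1)m\le n_0\le n$, and
$$H\le h/m+2,\qquad L+H\ge(n+h)/m-2,\qquad L\ge n/m-4\ge1.$$
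The target $n+h$ is the $J$th point of block $H$. By stationarity and the uniformity of $J$, the miss probability equals $E\,\bar F_H(q^{(0)})$, computed with a fixed origin. We therefore take the loss at origin $i$ to be $\bar F_{i+H}(q^{(i)})$. Put
$$\theta=\max\Big\{\alpha,\frac{H+1}{L+H}\Big\},$$
which is at most the claimed bound.

If $\ell\le L+H$, the segment contributes at most $\ell-L\le\ell H/(L+H)\le\theta\ell$.

If $\ell>L+H$, relabel its blocks $1,\dots,\ell$. The last $H$ origins contribute at most $H$. By (7), the others contribute at most
$$\sum_{i=L+1}^{\ell-H}\big(\alpha-H^2d_i+d_{i+1}+\dots+d_{i+H}\big).$$
Each $d_k$ appears at most $H$ times with a plus sign. For $k\le\ell-H$, these terms are offset by $-H^2d_k$. The remaining $H$ values of $d_k$ are each at most $\alpha/H^2$, so they contribute at most $1$. The total is at most $\alpha(\ell-L-H)+H+1\le\theta\ell$.

**Part (d).** Put $u=\alpha-\psi(D)$. If $u<0$, then $G_n=\alpha<\psi(D)$. Otherwise $\bar F_0(q)\le u\le\bar F_0(q-)$. Continuity of $\bar F$ gives $|\bar F(q)-u|\le\|\bar F_0-\bar F\|$, and the claim follows. ∎

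### A.4 Proofs of Theorem 1 and Corollary 1

Whenever $m\asymp n$ and $L$ is bounded, stationarity and a union bound give
$$D+\|\bar F_0-\bar F\|\le3\max_{-L\le i\le0}\|\bar F_i-\bar F\|=\begin{cases}o_P(1)&\text{on }\mathcal S_0,\\ O_P(n^{-a})&\text{on }\mathcal S_a.\end{cases}\tag{8}$$

**Theorem 1.** Part (a) follows from Lemma 1, since $w\asymp n$ and $a_2<a_1\le1/2$.

For (b), use (2) with a large fixed $H$ and the stepped margin with $\epsilon_j=n^{-a_j}\log n$. Proposition 1(a) bounds the limiting failure probability by $rc/(1+rc-2c/H)$. This is within $\varepsilon$ of $rc/(1+rc)$ when $H$ is large.

On $\mathcal S_{a_j}$, (8) shows that $D\le\epsilon_j$ with probability tending to one. Proposition 1(d) then gives $G_n=O_P(n^{-a_j}\log n)$, which is $o_P(n^{-a_{j+1}})$. ∎

**Corollary 1.** The definition of $r$ gives
$$\frac{rc}{1+rc}<\beta<\frac{(r+1)c}{1+(r+1)c}.$$

For the first claim, take $q_n=\infty$ if $r=0$. If $r\ge1$, apply Theorem 1(b) with a small $\varepsilon$ and $a_j=1/2-j\kappa^*$, so that $a_r=\kappa^*$. For $a\ge\kappa^*$, some $j$ has $a-\kappa^*\le a_j\le a$. The inclusion $\mathcal S_a\subset\mathcal S_{a_j}$ gives the stated rate. For $a<\kappa^*$, the rate follows from $G_n\le1$.

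For the second claim, a forecaster with the stated accuracy for some $\kappa<\kappa^*$ separates the $r+1$ exponents $1/2,\ 1/2-\kappa^*,\dots,\ \kappa^*$. By Theorem 1(a), its worst-case failure probability exceeds $\beta$ for all large $n$. ∎

### A.5 Proof of Theorem 2

**Part (a).** Apply Lemma 1 with $a_1=\dots=a_r=0$, and let $r\to\infty$.

**Part (b).** Use blocks of length $w$ with origin $n$. Let $K=\lfloor n/w\rfloor$, which tends to infinity, and put $\gamma=K^{-1/2}$. Let $\Lambda(x)=1/(1+e^{-x})$ and $R_i=\Lambda(Q_i(\alpha))\in(0,1)$.

Draw $J$ uniformly from $\{0,\dots,K-1\}$. Start from $z=0$, and process the last $J$ observed blocks in order by
$$z\leftarrow z+\gamma\big(\mathbb I\{R_i>z\}-\beta/2\big).$$
Return $q_n=\Lambda^{-1}(z)$, read as $-\infty$ for $z\le0$ and $+\infty$ for $z\ge1$. The LCR fails exactly when $R_1>z$.

Define $z_1=0$ and $z_{i+1}=z_i+\gamma e_i$, where $e_i=\mathbb I\{R_i>z_i\}-\beta/2$. By stationarity, $(z,R_1)$ has the same law as $(z_{J+1},R_{J+1})$. The sequence can increase only when $z_i<1$, so $z_i\le2$ throughout. Telescoping gives
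$$P(\mathrm{err}_n>\alpha)=\frac\beta2+\frac{E z_{K+1}}{\gamma K}\le\frac\beta2+\frac2{\sqrt K},$$
which is at most $\beta$ for large $n$.

For sharpness, fix a process in $\mathcal S_0$. Let $I=\Lambda(\{x:\bar F(x)=\alpha\})$, a nonempty compact interval in $(0,1)$. Put $\Delta_i=\operatorname{dist}(z_i,I)$ and $\nu_i=\operatorname{dist}(R_i,I)$. Since $|\bar F(Q_1(\alpha))-\alpha|\le\|\bar F_1-\bar F\|$ and $w\to\infty$, we have $E\nu_1\to0$.

Let $p_i$ be the point of $I$ nearest to $z_i$. If $\Delta_i>\nu_i$, then $e_i$ and $z_i-p_i$ have opposite signs, and $|e_i|\ge\beta/2$. Otherwise $(z_i-p_i)e_i\le\Delta_i\le\nu_i$. In both cases $(z_i-p_i)e_i\le-\beta\Delta_i/2+2\nu_i$. Hence
$$\Delta_{i+1}^2\le(z_{i+1}-p_i)^2\le\Delta_i^2-\gamma\beta\Delta_i+4\gamma\nu_i+\gamma^2 .$$
Summing over $i\le K$ and using $\Delta_1\le1$ gives
$$\beta\,E\operatorname{dist}(z,I)\le\frac1{\gamma K}+4E\nu_1+\gamma\longrightarrow0 .$$
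Continuity of $\bar F$ now yields $G_n\to0$ in probability. ∎

### A.6 Proofs of Theorems 3 and 4

**Theorems 3(b) and 4(b).** Use the linear margin. For Theorem 3(b), take (2) with a large fixed $H$. Then $\limsup_n H/L\le(1/c-2/H)^{-1}$. The function $V_\varphi$ is continuous and nondecreasing, so Proposition 1(b) gives the risk bound.

For Theorem 4(b), take (3) with $m=\lfloor\eta n\rfloor$ and a small fixed $\eta>0$. The second term in Proposition 1(c) tends to $(c+3\eta)/(1+c-2\eta)$, which is below $c/(1+c)+\varepsilon$ for small $\eta$.

In both cases $H$ and $L$ are bounded and $m\asymp n$. Proposition 1(d) and (8) give universal sharpness and the stated rates.

**A process for the converses.** Take integers $K,\ell\ge1$ and numbers $\mu_1,\dots,\mu_K$ with $\mu_{k+1}\ge\mu_k+1$. Let $\mu(t)$ be the $K\ell$-periodic sequence that takes these values in order, each on a stretch of length $\ell$. Define
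$$S_t=\mu(t+\Theta)+U_t,$$
where $\Theta$ is uniform on $\{1,\dots,K\ell\}$ and the $U_t$ are i.i.d. uniform on $[0,1]$, independent of $\Theta$. This process is stationary. Given a phase that places the record inside stretch $k$, the record is i.i.d. uniform on $[\mu_k,\mu_k+1]$. Denote that i.i.d. law by $P_k$.

**Theorem 3(a).** Fix $u\in(0,1]$ and $K>\lceil c\rceil+1$. Take $\mu_k=k$ and $\ell=n+\lfloor uw\rfloor$. For each $k\le K-\lceil c\rceil-1$ and each $j\in\{0,\dots,\lfloor uw\rfloor\}$, one phase places the record in stretch $k$ with exactly $j$ points of that stretch remaining. For large $n$, the other $w-j$ points of the window lie in higher stretches.

Sharpness gives $q_n\to k+1-\alpha$ in $P_k$-probability. The law of $q_n$ does not depend on $j$. Hence, uniformly in $j$,
$$\mathrm{err}_n=1-(1-\alpha)j/w+o_P(1).$$
Summing over these phases gives
$$\liminf_n\mathcal R_n^*(\varphi)\ge\frac{K-\lceil c\rceil-1}{K}\cdot\frac c{1+cu}\int_0^u\varphi\big(1-(1-\alpha)x\big)\,dx .$$
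Let $K\to\infty$ and take the supremum over $u$.

For the LPICE, the function to maximise is $(1-\alpha)\,c\,(u-u^2/2)/(1+cu)$. Its derivative has the sign of $1-u-cu^2/2$. The maximiser is $u^*=2/(\sqrt{1+2c}+1)$, and the maximum is $(1-\alpha)(1-u^*)$. This proves (1).

**Theorem 4(a) and (c).** Take $\ell=n+h-1$. For each $k<K$, there are $h$ phases that place the record inside stretch $k$. Each of them places the target in stretch $k+1$. Therefore
$$1-\mathrm{PICP}^*_n(h)\ge\frac{h}{K(n+h-1)}\sum_{k=1}^{K-1}P_k(q_n\le\mu_{k+1}).\tag{9}$$

For (a), take $\mu_k=k$. By sharpness, each probability in (9) tends to one. Letting $n\to\infty$ and then $K\to\infty$ gives limiting miscoverage at least $c/(1+c)$. On a fixed continuous i.i.d. process, the miscoverage is $E\bar F(q_n)$, which tends to $\alpha$. These two bounds prove (a).

For (c), fix $n$, $h$ and $\varepsilon>0$. Choose the $\mu_k$ successively, with $\mu_{k+1}$ so large that $P_k(q_n\le\mu_{k+1})\ge1-\pi-\varepsilon$. Substitute in (9), and let $K\to\infty$ and $\varepsilon\downarrow0$. ∎
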